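# Limits of Convergence of the IGO Flow of Isotropic Gaussian Distributions on Noisy Convex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information geometric optimization (IGO) flow of isotropic Gaussians is known to converge on convex quadratic functions $x^TQx$ if the selection weights increase the step size on a linear slope. We determine how far this result survives independent evaluation noise. For a non-increasing, non-constant, square-integrable weight function, all trajectories converge to the optimum under every additive noise distribution if and only if the weight function is convex. The same holds for positive multiplicative noise. For every bounded non-convex weight function, arbitrarily small discrete additive noise can make almost every trajectory converge prematurely on a cigar function of sufficiently high dimension and condition number. Finally, for bounded weights and regular (for example, log-normal) multiplicative noise, we compute a threshold for $\operatorname{tr}Q/\lambda_{\min}(Q)$. Below it all trajectories converge linearly. Above it an open set of trajectories converges only polynomially, with an explicit exponent, and far enough above it almost all do.

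## 1 Introduction

Evolution strategies (ESs) are often recommended for noisy problems, on the grounds that a large population averages out evaluation errors. The information geometric optimization (IGO) flow [10] puts this argument to its most favorable test, since it describes an infinite population with an infinitesimal learning rate.

Glasmachers [7] proved that all trajectories of the IGO flow of isotropic Gaussians converge to the optimum of a noise-free convex quadratic function. The one essential assumption is that the weights make the step size grow on a linear function. He also remarked that his arguments yield a linear rate and should generalize widely. Akimoto, Auger and Hansen [1] obtained convergence under the same assumption for Lipschitz weights, added a local result for $C^2$ functions, and noted that convex, non-linear weights satisfy the assumption. Recent progress concerns discrete time [9] and finite populations near local minima [6], again without noise.

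Work on noisy ESs includes approximate steady states of finite populations [4], lower bounds on the number of evaluations under additive noise [2], and linear convergence under multiplicative noise when the step size is set proportional to the distance to the optimum [8]. We know of no convergence analysis of the noisy flow, in which there is no sampling error and the step size has to adapt itself.

We show that the assumption of [7] and [1] does not suffice under noise, however small. The exact condition for convergence under all noise distributions is convexity of the weight function (Theorems 1 and 2). Truncation selection violates it, and can fail from almost every initial condition already in two dimensions. Linear convergence is more fragile still. With any bounded weights, arbitrarily weak log-normal noise destroys it on all sufficiently ill-conditioned quadratics (Theorem 3), although this noise preserves scale invariance.

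## 2 The IGO Flow with Noisy Fitness Values

Let $\theta=(\mu,\sigma)\in\Theta=\mathbb R^d\times\mathbb R^+$. A search point is $X=\mu+\sigma z$, with $z$ standard normal in $\mathbb R^d$. Its density is $p_\theta$. We write $Z$ for a scalar standard normal variable and $\Phi$ for its distribution function. The letters $c,C$ denote positive constants that may change from line to line.

The algorithm ranks the observed values
$$Y=h(X)+\xi ,$$
where the noise $\xi$ is a real random variable independent of $X$. Our main interest is the quadratic function
$$f(x)=x^TQx=\sum_i\lambda_ix_i^2,\qquad 0<\lambda_1\le\dots\le\lambda_d ,$$
which is diagonal without loss of generality, by rotation invariance. The choice $h=f$ models *additive* noise. The choice $h=\log f$ models *multiplicative* noise, since it ranks the values $f(X)e^{\xi}$.

More generally, we call $h$ *admissible* if it is $C^2$ on $\mathbb R^d\setminus\{0\}$, satisfies $\langle\nabla h(x),x\rangle>0$ there, and tends to infinity as $\|x\|\to\infty$. This covers both choices above, and every convex $C^2$ function with unique minimizer $0$. Throughout, $h$ is admissible. Its level sets are then null sets. Hence the distribution function $F_\theta$ of $Y$ is continuous, and the rank $U=F_\theta(Y)$ is uniform on $(0,1)$.

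The *weight function* $w:(0,1)\to\mathbb R$ is always assumed non-increasing, non-constant and square-integrable. Treating the noise as a part of the sample that is not adapted, as in [10], gives the IGO vector field
$$V_\mu=\sigma\,\mathbb E[w(U)\,z],\qquad V_\sigma=\eta\,\sigma\,\mathbb E\big[w(U)(\|z\|^2-d)\big]. \tag{1}$$
The Fisher metric gives $\eta=1/(2d)$, while equation (2) of [7] has $\eta=1/(4d)$. We allow any $\eta>0$.

We have $\|V\|\le C\sigma$, and $V$ is continuous (see Lemma 1). Thus solutions of $\dot\theta=V(\theta)$ exist for all $t\ge0$. A *trajectory* is any such solution, so uniqueness is never needed. It converges *prematurely* if it tends to $(\mu_\infty,0)$ with $\mu_\infty\ne0$.

Let $g=-dw$, a non-negative and non-zero measure on $(0,1)$, and choose $y_q$ with $F_\theta(y_q)=q$. As in [7, Lemma 1], Fubini's theorem gives
$$\mathbb E[w(U)P(z)]=\int\mathbb E\big[\mathbf 1_{\{Y<y_q\}}P(z)\big]\,dg(q) \tag{2}$$
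for every polynomial $P$ with $\mathbb EP(z)=0$.

On a noise-free linear function, $V_\sigma=\eta\sigma L(w)$ with
$$L(w)=\mathbb E\big[w(\Phi(Z))(Z^2-1)\big].$$
The assumption of [7] and [1] is $L(w)>0$.

## 3 Analysis of the Noisy IGO Flow

Two lemmas hold for all weights and all noise distributions. The first says that a small change of the ranks causes a small change of the vector field.

**Lemma 1.** *Let $U,U'$ be uniform on $(0,1)$ and defined on the same probability space as $z$. For every polynomial $P$,*
$$\big|\mathbb E[(w(U)-w(U'))P(z)]\big|\le C\,(\mathbb E|U-U'|)^{1/8},$$
*where $C$ depends only on $w$ and $P$.*

*Proof.* Put $\delta=\mathbb E|U-U'|$, $s=\min(2\sqrt\delta,1/2)$ and $D=|w(U)-w(U')|$. The event $U<q\le U'$ requires $q-\sqrt\delta\le U<q$ or $|U-U'|>\sqrt\delta$. Its probability is therefore at most $\min(q,1-q,s)$, and the same holds with $U$ and $U'$ exchanged. Hence
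$$\mathbb ED\le2\int\min(q,1-q,s)\,dg(q)=2\int_0^s\big(w(u)-w(1-u)\big)\,du\le4\sqrt s\,\|w\|_2 .$$
Now use $\mathbb E[D|P|]\le(\mathbb ED)^{1/2}(\mathbb ED^2)^{1/4}(\mathbb EP^4)^{1/4}$. ■

For almost every $(z,\xi)$, the rank $U$ is continuous in $\theta$ at any given point of $\Theta$. So the lemma implies that $V$ is continuous.

The second lemma modifies the Lyapunov function $\|\mu\|^2+d\sigma^2$ that [1] uses for quadratics.

**Lemma 2.** *The function $\Lambda=\|\mu\|^2+\sigma^2/\eta$ satisfies $\dot\Lambda<0$ on $\Theta$. Every trajectory is bounded, and $\sigma\to0$ along it.*

*Proof.* By (1), $\dot\Lambda=2\sigma^2\,\mathbb E[w(U)(\langle X,z\rangle/\sigma-d)]$. Moreover,
$$\operatorname{div}(x\,p_\theta(x))=\big(d-\langle x,x-\mu\rangle/\sigma^2\big)\,p_\theta(x).$$
For fixed $q$ and $\xi$, the set $\{h<y_q-\xi\}$ meets the ray in direction $\omega$ in an interval $(0,R)$, with $0\le R=R(q,\xi,\omega)<\infty$. Equation (2) in polar coordinates gives
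$$\dot\Lambda=-2\sigma^2\int\mathbb E_\xi\Big[\int_{S^{d-1}}R^d\,p_\theta(R\omega)\,d\omega\Big]dg(q).$$
This is negative, because the event $Y<y_q$ has probability $q>0$. In particular, trajectories are bounded.

Suppose that $\sigma\ge\delta>0$ at arbitrarily large times. Since $|\dot\sigma|\le C\sigma$, the trajectory spends infinite time in a compact subset of $\Theta$. There $\dot\Lambda\le-c$, which contradicts $\Lambda\ge0$. ■

*Remark.* The function $\Lambda$ also answers a question in [7]: the noise-free flow on $f$ has no potential. Suppose that $V$ is the gradient of $J$ in the metric $\sigma^{-2}(\|d\mu\|^2+d\sigma^2/\eta)$. By scale invariance, $J(s\theta)-J(\theta)$ does not depend on $\theta$. So its derivative at $s=1$, which is $\dot\Lambda/(2\sigma^2)$, is constant. But for fixed $\mu\ne0$ and $\sigma\to0$, the vector $V_\mu/\sigma$ tends to a negative multiple of $Q\mu$, and therefore $\dot\Lambda/\sigma^2\to-\infty$.

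### 3.1 Convex Weight Functions

Noise can reduce the speed of the mean from order $\sigma$ to order $\sigma^2$, so a Taylor approximation of $h$ with an absolute error bound is not enough. We compare the loss of step size directly with the progress of the mean.

**Lemma 3.** *Let $w$ be convex, let $\xi$ be arbitrary, and let $K\subset\mathbb R^d\setminus\{0\}$ be compact. There are $c,C,\sigma_0>0$ such that for $\mu\in K$ and $\sigma\le\sigma_0$,*
$$\langle\mu,V_\mu\rangle\le-c\,\sigma^2,\qquad V_\sigma\ge C\,\sigma\log(1/\sigma)\,\langle\mu,V_\mu\rangle . \tag{3}$$

*Proof.* All constants are uniform in $\mu\in K$. We begin with two reductions.

Put $v=\nabla h(\mu)$ and $e=v/\|v\|$. Multiply the remainder of the first order Taylor expansion of $h$ at $\mu$ by a smooth cutoff that equals one for $\|x-\mu\|\le r$ and zero for $\|x-\mu\|\ge2r$. The resulting function is $C^2$ on $\mathbb R^d$, with gradient $v+O(r)$. We denote it again by $h$. For a small fixed $r$ it satisfies
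$$\partial_eh\ge c,\qquad\langle\nabla h,\mu\rangle\ge c,\qquad\|\nabla h\|+\|\nabla^2h\|\le C\qquad\text{on }\mathbb R^d. \tag{4}$$
This modification changes $U$ by at most $2\,\mathbb P(\sigma\|z\|>r)$ in mean. By Lemma 1 it changes $V$ by $O(\sigma^4)$, which affects only the constants in (3). We may therefore assume (4).

We may also assume that $w$ is a polynomial. Indeed, replace $w$ near zero by a supporting line and take Bernstein polynomials. This gives convex, non-increasing approximations that converge pointwise and in $L^2$, and $V$ is continuous in $w\in L^2$. Choose $q_0<q_1$ with $w(q_0)>w(q_1)$. By convexity, all sufficiently good approximations satisfy $-w'\ge k_0$ on $(0,q_0]$ for one constant $k_0>0$. The constants below depend on $w$ only through $q_0$, $k_0$ and a bound on $\|w\|_2$.

By (4) we can use $h$ in place of the coordinate along $e$. This shows that $h(X)$, and hence $Y$, has a bounded $C^1$ density with bounded derivative. Let $p$ be the density of $Y$, and set
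$$\varphi=w\circ F_\theta,\qquad\rho=-\varphi'(Y)\ge0,\qquad I=\mathbb E\rho .$$
The laws of $Y$ for $\mu\in K$ and $\sigma\le1$ are tight. So the interval $H=\{q_0/2\le F_\theta\le q_0\}$ has bounded length, and
$$I\ge k_0\int_Hp^2\ge\frac{k_0\,q_0^2}{4|H|}\ge c .$$
Gaussian integration by parts in (1) yields
$$V_\mu=-\sigma^2\,\mathbb E[\rho\,\nabla h],\qquad V_\sigma=\eta\sigma^3\,\mathbb E\big[\varphi''(Y)\|\nabla h\|^2-\rho\,\Delta h\big].$$
In particular $\langle\mu,V_\mu\rangle\le-c\sigma^2I$, which proves the first inequality.

The key use of convexity is the following identity. Since $p$ vanishes at infinity,
$$\mathbb E\varphi''(Y)=\int\big(w''(F_\theta)\,p^3+w'(F_\theta)\,p\,p'\big)\,dy=\frac12\int w''(F_\theta)\,p^3\,dy\ \ge\ 0 . \tag{5}$$
To control the variation of the gradient, put $u=(\|\nabla h\|^2-\|v\|^2)/\partial_eh$. By (4), $|u(X)|\le C\sigma\|z\|$ and $|\partial_eu|\le C$. Another integration by parts gives
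$$\mathbb E\big[\varphi''(Y)(\|\nabla h\|^2-\|v\|^2)\big]=\mathbb E\big[u\,\partial_e(\varphi'(Y))\big]=\mathbb E\big[\rho\,(\partial_eu-u\langle z,e\rangle/\sigma)\big].$$
Together with (5) this shows
$$V_\sigma\ge-C\sigma^3\,\mathbb E[\rho\,(1+\|z\|^2)] . \tag{6}$$

It remains to bound $\mathbb E[\rho\|z\|^2]$. From $c\rho\le-\partial_e(\varphi(Y))$ we obtain
$$c\,\mathbb E\big[\rho\,\exp(\|z\|^2/8)\big]\le-\frac3{4\sigma}\,\mathbb E\big[w(U)\langle z,e\rangle\exp(\|z\|^2/8)\big]\le\frac{C\|w\|_2}\sigma .$$
The inequality $s\le\exp(s)$ implies $\|z\|^2\le8\log(1/\sigma)+8\sigma\exp(\|z\|^2/8)$. Therefore
$$\mathbb E[\rho\|z\|^2]\le8I\log(1/\sigma)+C\le CI\log(1/\sigma).$$
Inserting this into (6) and using $c\sigma^2I\le-\langle\mu,V_\mu\rangle$ completes the proof. ■

**Theorem 1.** *Let $w$ be convex. For every admissible $h$ and every noise distribution, all trajectories converge to $(0,0)$.*

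*Proof.* Suppose that $\Lambda$ decreases to a positive limit. By Lemma 2, $\sigma\to0$, so $\mu$ eventually stays in a compact set $K\not\ni0$. For large $t$ we then have
$$\dot\sigma\ge C\sigma\log(1/\sigma)\,\dot\Lambda .$$
If $V_\sigma\ge0$ this is trivial, since $\dot\Lambda<0$. If $V_\sigma<0$ it follows from (3) and $2\langle\mu,V_\mu\rangle\ge\dot\Lambda$. Thus $\log\log(1/\sigma)+C\Lambda$ is eventually non-increasing, which contradicts $\sigma\to0$. ■

The theorem requires no moments, symmetry or density of the noise. It includes linear weights, for which $L(w)=0$.

### 3.2 Non-Convex Weight Functions

Let $\xi$ take the values $\xi_1<\dots<\xi_\ell$ with positive probabilities $m_1,\dots,m_\ell$, and put $s_j=m_1+\dots+m_{j-1}$. For a small step size the observed values split into $\ell$ clusters, and each cluster sees only one piece of $w$. Define
$$\bar w(u)=\sum_jm_j\,w(s_j+m_ju),$$
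and let $\bar V$ be the *noise-free* vector field with weights $\bar w$.

**Lemma 4.** *As $\sigma\to0$, we have $(V-\bar V)/\sigma\to0$ and $V_\sigma/\sigma\to\eta L(\bar w)$, uniformly for $\mu$ in compact subsets of $\mathbb R^d\setminus\{0\}$. For $h=f$ the first limit is uniform on all bounded sets.*

*Proof.* Write $\xi=\xi_J$, and let $\bar U$ be the noise-free rank of $X$. Then $U'=s_J+m_J\bar U$ is uniform, and using it in (1) gives $\bar V$. It is the rank obtained by comparing noise values first and breaking ties by $h$. For an independent copy $X'$ of $X$ it follows that
$$\mathbb E|U-U'|\le\mathbb P\Big(|h(X)-h(X')|\ge\min_j(\xi_{j+1}-\xi_j)\Big).$$
Lemma 1 gives the first limit. As $(\mu,\sigma)\to(\mu_0,0)$ with $\mu_0\ne0$, we have $\bar U\to\Phi(\langle z,e\rangle)$ for $e=\nabla h(\mu_0)/\|\nabla h(\mu_0)\|$. Lemma 1 then gives the second limit. ■

So noise can subject every piece of $w$ to the linear slope test. Only convex functions pass all of these tests.

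**Lemma 5.** *If $w$ is not convex, then $L(\bar w)<0$ for some choice of $m_1,\dots,m_\ell$.*

*Proof.* For $[s,s+m]\subset(0,1)$ let $L_{s,m}=\mathbb E[w(s+m\Phi(Z))(Z^2-1)]$. Suppose that all these numbers are non-negative. The same is then true for every symmetric mollification $\tilde w$ of $w$, on its domain. Expand $\tilde w$ at the midpoint $u$ of the interval and let $m\to0$. The constant and linear terms contribute nothing, so
$$\tilde w''(u)\,\mathbb E\big[(\Phi(Z)-\tfrac12)^2(Z^2-1)\big]\ge0 .$$
The expectation is the covariance of two strictly increasing functions of $|Z|$, hence positive. Thus $\tilde w$ is convex. The pointwise limit $(w(u-)+w(u+))/2$ of the mollifications is convex, hence continuous, hence equal to $w$. This is a contradiction.

Choose an interval with $L_{s,m}<0$ and complete it to a partition of $(0,1)$ into cells of lengths $m_j$. Then $L(\bar w)=\sum_jm_jL_{s_j,m_j}$. If $v_j$ is the variance of $w$ on cell $j$, then $|L_{s_j,m_j}|\le\sqrt{2v_j}$. So the other cells contribute at most $(2\sum m_jv_j)^{1/2}$, with the sum taken over those cells. This tends to zero with their mesh, because $w\in L^2$. ■

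These lemmas give failure for small initial step sizes. To handle all initial step sizes we use an explicit form of the flow on quadratics. For bounded $w$, extended to $[0,1]$ by its limits, put
$$\Psi_\theta(u)=\mathbb E\,w(F_\theta(u+\xi)).$$
Let $\psi=\Psi_\theta$ if $h=f$, and $\psi=\Psi_\theta\circ\log$ if $h=\log f$. The expected weight of a point $x$ is then $\psi(f(x))$, and $\psi$ is non-increasing.

**Lemma 6.** *Let $w$ be bounded and $h\in\{f,\log f\}$. Let $\chi,\chi'$ be chi-square variables with two degrees of freedom, independent of each other and of $X$. With $f=f(X)$, define*
$$a_i=\mathbb E\big[\psi(f)-\psi(f+\lambda_i\sigma^2\chi)\big]\ge0,$$
$$b_i=\mathbb E\big[\psi(f)-2\psi(f+\lambda_i\sigma^2\chi)+\psi(f+\lambda_i\sigma^2(\chi+\chi'))\big].$$
*Then*
$$\dot\mu_i=-a_i\mu_i,\qquad\dot\sigma=\eta\sigma\sum_i\Big(\frac{\mu_i^2}{\sigma^2}\,b_i-a_i\Big). \tag{7}$$
*Moreover, $a_1\le\bar a:=(\sup w-\inf w)\sqrt{\lambda_1/\lambda_d}$. A trajectory with $\mu_1(0)\ne0$ and $\limsup_{t\to\infty}\dot\sigma/\sigma<-\bar a$ converges prematurely.*

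*Proof.* Keep $\psi$ fixed and let $H(\mu)=\mathbb E\psi(f(X))$. Then $V_\mu=\sigma^2\nabla H$ and $V_\sigma=\eta\sigma^3\Delta H$. We use the classical fact that $X_i^2/\sigma^2$ is a mixture of chi-square laws with $1+2k$ degrees of freedom, where $k$ is Poisson with mean $\mu_i^2/(2\sigma^2)$. The first two derivatives of $H$ with respect to this mean are therefore $-a_i$ and $b_i$. The chain rule gives (7).

Conditioning on all coordinates but the last shows that $f(X)$ falls into a given interval of length $s$ with probability at most $\sqrt{2s/(\pi\lambda_d\sigma^2)}$. Take $s=\lambda_1\sigma^2\chi$, integrate against $-d\psi$, and use $\mathbb E\sqrt\chi=\sqrt{\pi/2}$. This gives $a_1\le\bar a$.

Under the last hypothesis, $\sigma/|\mu_1|$ decays exponentially. Since $a_1=|\dot\mu_1|/|\mu_1|\le C\sigma/|\mu_1|$, the integral $\int a_1\,dt$ is finite, and $\mu_1$ has a non-zero limit. The other coordinates converge by (7). ■

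**Theorem 2.** *Let $w$ be non-convex. There are probabilities $m_1,\dots,m_\ell$ such that the following holds for all noise values $\xi_1<\dots<\xi_\ell$, however small.*

*(a) For every admissible $h$ and every $\mu_0\ne0$, all trajectories starting close enough to $(\mu_0,0)$ converge prematurely.*

*(b) Let $w$ be bounded, and let $h(x)=x_1^2+\kappa(x_2^2+\dots+x_d^2)$ with $d\ge d_0(w)$ and $\kappa\ge\kappa_0(w,\eta)$. Then every trajectory with $\mu_1(0)\ne0$ converges prematurely.*

*Proof.* Take the probabilities from Lemma 5.

(a) By Lemma 4, $\dot\sigma\le-c\sigma$ on a set $\{\|\mu-\mu_0\|\le2r,\ \sigma\le\sigma_1\}$ with $2r<\|\mu_0\|$. There $\|\dot\mu\|\le-C\dot\sigma$. If $\|\mu(0)-\mu_0\|<r$ and $\sigma(0)<\min(\sigma_1,r/C)$, then the trajectory never leaves this set, and its mean travels a distance less than $r$.

(b) We claim that for large $d$,
$$\bar V_\sigma\le\tfrac12\,\eta\sigma L(\bar w)\qquad\text{for all }\theta\in\Theta\text{ and }\kappa\ge1. \tag{8}$$
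Rotate the last $d-1$ coordinates so that $\mu$ lies in the plane of the first two. Put $k=d-2$ and $\zeta=(z_3^2+\dots+z_d^2-k)/\sqrt{2k}$. Then $h(X)$ is an increasing affine function of
$$G=\cos\vartheta\,\langle z,e\rangle+\sin\vartheta\Big(\zeta+\frac{z_1^2/\kappa+z_2^2}{\sqrt{2k}}\Big),$$
for some $\vartheta\in(0,\pi/2]$ and some unit vector $e$ in that plane. We have
$$\frac{\bar V_\sigma}{\eta\sigma}=\mathbb E\big[\bar w(\bar U)(z_1^2+z_2^2-2)\big]+\sqrt{2k}\;\mathbb E\big[\bar w(\bar U)\,\zeta\big]. \tag{9}$$
The last expectation is non-positive, since $\bar w(\bar U)$ is non-increasing in $\zeta$ for fixed $z_1,z_2$.

Suppose that (8) fails along a sequence with $d\to\infty$. We may assume that $\vartheta$ and $e$ converge, and we keep the same letters for the limits. By the central limit theorem, $(z_1,z_2,\zeta,G)$ converges in law to a Gaussian vector in which $G$ is standard normal. The distribution functions of $G$ converge uniformly to $\Phi$. The function $\bar w$ is bounded and almost everywhere continuous, and $\mathbb E\zeta^2=1$. So the two expectations in (9) tend to
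$$\cos^2\vartheta\;L(\bar w)\qquad\text{and}\qquad\sin\vartheta\;\mathbb E[\bar w(\Phi(Z))Z].$$
Here $\mathbb E[\bar w(\Phi(Z))Z]<0$, because $\bar w$ is non-increasing and non-constant. If $\vartheta>0$, then (9) tends to $-\infty$. If $\vartheta=0$, its upper limit is at most $L(\bar w)$. Both cases are contradictions, which proves (8).

Along any trajectory, Lemmas 2 and 4 now give $\limsup\dot\sigma/\sigma\le\eta L(\bar w)/2$. Lemma 6 applies once $(\sup w-\inf w)/\sqrt\kappa<\eta|L(\bar w)|/2$. ■

Theorems 1 and 2(a) together show that, for any given admissible $h$, convexity of $w$ is necessary and sufficient for convergence of all trajectories under all noise distributions.

For truncation selection, high dimension is not needed for almost all trajectories to fail, and atoms are not needed for local failure.

**Proposition 1.** *Let $w=\mathbf 1_{(0,q)}$ with $0<q<1$, and let $h=f$.*

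*(a) Let $\xi$ take two values, the lower one with probability $m$, where $q<m<\min(1,2q)$. Put $r=\Phi^{-1}(q/m)>0$. If $\sqrt{\lambda_1/\lambda_d}<\eta\,m\,r\,\Phi'(r)$, then every trajectory with $\mu_1(0)\ne0$ converges prematurely.*

*(b) For all $s\in(0,1)$ and $\varepsilon>0$ there is an $s$-Hölder noise density, supported in $[-\varepsilon,\varepsilon]$, such that for every $\mu_0\neq0$ all trajectories starting close enough to $(\mu_0,0)$ converge prematurely.*

*Proof.* (a) Here $\bar w=m\mathbf 1_{(0,q/m)}$. The set $K=\{z:\bar U<q/m\}$ is convex, with standard Gaussian measure $\gamma(K)=\Phi(r)$. It contains the open centered ball $B_r$ of radius $r$, since otherwise it would lie in a half-space of smaller measure. Thus $(1+\delta)K\supset K+B_{\delta r}$. The Gaussian isoperimetric inequality [5] states that $\gamma(K+B_u)\ge\Phi(\Phi^{-1}(\gamma(K))+u)$ for $u>0$. Hence $\gamma((1+\delta)K)\ge\Phi(r+\delta r)$. Differentiating at $\delta=0$ gives
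$$\mathbb E[\mathbf 1_K(z)(d-\|z\|^2)]\ge r\,\Phi'(r).$$
So $\bar V_\sigma\le-\eta\sigma\,m\,r\,\Phi'(r)$ on $\Theta$, and Lemmas 2, 4 and 6 apply.

(b) Choose a density that equals $1-\operatorname{sign}(y)|y|^s$ near zero and has mass $q$ on the negative axis. Its distribution function satisfies
$$N(y)=q+y-\frac{|y|^{1+s}}{1+s}+O(y^2)\qquad\text{on }\mathbb R .$$
Let $(\mu,\sigma)\to(\mu_0,0)$. For fixed $u$ we have $F_\theta(f(\mu)+\sigma u)=q+\sigma u+o(\sigma)$, so $y_q=f(\mu)+o(\sigma)$. Therefore $D=(y_q-f(X))/\sigma$ tends to $-\langle\nabla f(\mu_0),z\rangle$ in every $L^p$, $p<\infty$. The expected weight of $X$ is $N(\sigma D)$. This gives $\|V_\mu\|\le C\sigma^2$ and
$$\frac{V_\sigma}{\eta\sigma}=-\frac{\sigma^{1+s}}{1+s}\,\mathbb E\big[|D|^{1+s}(\|z\|^2-d)\big]+O(\sigma^2)\le-c\,\sigma^{1+s}.$$
Here we used $\mathbb E[\sigma D(\|z\|^2-d)]=-2\sigma^2\operatorname{tr}Q$ and $\mathbb E[|Z|^{1+s}(Z^2-1)]>0$. Near $(\mu_0,0)$ it follows that $\|\dot\mu\|\le-C\sigma^{-s}\dot\sigma$. The mean thus travels a distance of at most $C\sigma(0)^{1-s}$, and we conclude as in Theorem 2(a). ■

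For a concrete instance, take $f(x)=x_1^2+3000x_2^2$ and $\eta=1/4$, and select the best third of the population. Without noise all trajectories converge to the optimum. If a fair coin adds $\pm\varepsilon$ to each evaluation, then for every $\varepsilon>0$ all trajectories with $\mu_1(0)\ne0$ converge prematurely.

### 3.3 Speed of Convergence

In this subsection $w$ is bounded but need not be convex, and $h\in\{f,\log f\}$. The noise is *regular*, meaning that it has a positive $C^2$ density $n$ with $n'$ and $n''$ integrable. Let $N$ be its distribution function, and define
$$\alpha=\int w(N)\,n'\,dy,\qquad\beta=\int w(N)\,n''\,dy,\qquad T=\frac{\operatorname{tr}Q}{\lambda_1},\qquad T^*=\frac1\eta+2+\frac{2\beta}\alpha .$$
Here $\alpha=\int n(N^{-1}(q))\,dg(q)>0$. Since $\Psi_\theta(u)=\int w(F_\theta(y))\,n(y-u)\,dy$, the function $\Psi_\theta$ and its first two derivatives are bounded uniformly in $\theta$ and $Q$. Furthermore,
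$$-\Psi_\theta'(u)=\int n(y_q-u)\,dg(q)>0 . \tag{10}$$

**Lemma 7.** *Let $(\mu,\sigma)\to(\mu_0,0)$. For additive noise, $a_i/\sigma^2\to2\alpha\lambda_i$ and $b_i=O(\sigma^4)$. For multiplicative noise and $\mu_0\ne0$,*
$$\frac{a_i}{\sigma^2}\to\frac{2\alpha\lambda_i}{f(\mu_0)},\qquad\frac{b_i}{\sigma^4}\to\frac{4(\alpha+\beta)\lambda_i^2}{f(\mu_0)^2}.$$

*Proof.* The functions $w(F_\theta(y))$ converge boundedly and almost everywhere to $w(N(y-h(\mu_0)))$. Translations are continuous in $L^1$. Hence $\Psi'_\theta(u)\to-\alpha$ and $\Psi''_\theta(u)\to\beta$ if also $u\to h(\mu_0)$.

The quantities $-a_i$ and $b_i$ are expected first and second differences of $\psi$, with independent increments of mean $2\lambda_i\sigma^2$. Dominated convergence gives the additive case. In the multiplicative case, first discard the event $f(X)<f(\mu_0)/2$, which has probability $o(\sigma^4)$. Then use $\psi'(s)=\Psi'_\theta(\log s)/s$ and $\psi''(s)=(\Psi_\theta''-\Psi_\theta')(\log s)/s^2$. ■

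For multiplicative noise, $a_i$ and $b_i$ are invariant under scaling of $\theta$. Put $\bar f=\mathbb Ef(X)=f(\mu)+\sigma^2\operatorname{tr}Q$, and define the scale-invariant functions
$$A_i=a_i\bar f/\sigma^2,\qquad B=V_\sigma\bar f/\sigma^3 .$$
Following [7], we work on a compact section, here $\Sigma=\{\bar f=1,\ \sigma\ge0\}$. By (7) and Lemma 7, $A_i$ and $B$ extend continuously to $\Sigma$. At $\sigma=0$ we have $A_i=2\alpha\lambda_i$. If in addition $Q\mu=\lambda_j\mu$, then
$$B+A_j=2\alpha\eta\lambda_j\big(T^*-\operatorname{tr}Q/\lambda_j\big). \tag{11}$$
By (10), $\psi$ is strictly decreasing. So $\lambda_i>\lambda_j$ implies $A_i>A_j$ on all of $\Sigma$.

The sign of $B+A_1$ decides whether the step size shrinks faster than the slowest component of the mean.

**Lemma 8.** *For multiplicative noise there is $T_0=T_0(w,n,d,\eta)$ such that, if $T\ge T_0$, then $B+A_1<0$ at all points of $\Sigma$ with $Q\mu=\lambda_1\mu$.*

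*Proof.* Constants may depend on $w,n,d,\eta$, but not on $Q$ or $\theta$. Take $T>d$, so that $\lambda_d>\lambda_1$. After a rotation, $\mu=(\mu_1,0,\dots,0)$. Assume $\sigma>0$, and put
$$S=\sigma^2\operatorname{tr}Q\in(0,1],\qquad x=\mu_1/\sigma,\qquad M=\min\big(1,\lambda_1\sigma^2/f(X)\big).$$
The bounds $|\psi^{(k)}(s)|\le Cs^{-k}$ for $k=0,1,2$ give $a_1\le C\,\mathbb EM$ and $|b_1|\le C\,\mathbb EM^2$. Since $M\le\min(1,(x+z_1)^{-2})$, we have $x^2M\le2(1+z_1^2)$. Therefore
$$a_1+\eta x^2|b_1|\le C\,\mathbb E[(1+z_1^2)M].$$
If $S\le1/2$, then $x^2=(1-S)T/S\ge T/(2S)$, and so $M\le4(1+z_1^2)S/T$. If $S>1/2$, we use $M\le\min(1,d/(Tz_d^2))$. In both cases the right-hand side is at most $CS/\sqrt T$.

Next, the laws of $\log f(X)$ are uniformly tight. Indeed, $\mathbb Ef(X)=1$, and one summand $\lambda_iX_i^2$ is the square of a Gaussian variable with second moment at least $1/d$. So the quantiles $y_q$ are uniformly bounded for $q$ in compact subsets of $(0,1)$. By (10), $-\psi'$ is uniformly bounded away from zero on compact subsets of $(0,\infty)$. Hence $a_d\ge c\lambda_d\sigma^2\ge cS/d$.

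Now (7) gives $V_\sigma/\sigma+a_1\le(C/\sqrt T-c)S$. For large $T$ this means $B+A_1\le-c\operatorname{tr}Q$, which extends to $\sigma=0$ by continuity. ■

Call $\mu(0)$ *generic* if it is not orthogonal to the eigenspace of $\lambda_1$.

**Theorem 3.** *Let $w$ be bounded, and let the noise on $f$ be regular.*

*(a) For additive noise and generic $\mu(0)$, we have $\|\mu(t)\|=t^{-1/(2\eta T)+o(1)}$.*

*(b) For multiplicative noise and $T<T^*$, every trajectory converges linearly, that is, $\|\theta(t)\|\le Ce^{-ct}$.*

*(c) For multiplicative noise and $T>T^*$, we have*
$$\|\mu(t)\|=t^{-1/(2\eta(T-T^*))+o(1)}$$
*whenever $\mu(0)$ is generic and $\sigma(0)$ is small enough, locally uniformly in $\mu(0)$. If also $T\ge T_0$, this holds for every generic $\mu(0)$ and every $\sigma(0)$.*

*Proof.* (a) By Lemmas 2 and 7, eventually $a_i\ge c\sigma^2$ and $\dot\sigma\ge-C\sigma^3$. Since $\sigma\to0$, we have $\int\sigma^2dt=\infty$, and thus $\mu\to0$. Now (7) gives $\dot\sigma\sim-2\eta\alpha\sigma^3\operatorname{tr}Q$. Hence $\sigma^2\sim1/(4\eta\alpha t\operatorname{tr}Q)$ and $a_i\sim\lambda_i/(2\eta t\operatorname{tr}Q)$. Integration proves the claim.

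For (b) and (c), assume first that $\mu(0)\ne0$. Let $\lambda_j$ be the smallest eigenvalue in whose eigenspace $\mu(0)$ has a non-zero component. Let $r(t)$ be the norm of that component of $\mu(t)$, and put $\nu=\sigma/r$. Change time by $d\tau=(\sigma^2/\bar f)\,dt$. Since $d\log\sigma/d\tau=B$ is bounded and $\sigma\to0$, we have $\tau\to\infty$. By (7) and compactness of $\Sigma$,
$$\frac{d\log\nu}{d\tau}=B+A_j,\qquad\frac{|\mu_i|}{r}\le\frac{|\mu_i(0)|}{r(0)}\,e^{-c\tau}\quad\text{for }\lambda_i>\lambda_j. \tag{12}$$

(b) The value (11) is positive. By (12) and continuity, $\nu$ increases whenever it is small and $\tau$ is large. Hence $\sigma/\|\theta\|$ is bounded away from zero. This also holds if $\mu(0)=0$, since then $\mu$ stays zero. The function $\dot\Lambda/\Lambda$ is continuous, negative and scale invariant on $\Theta$. So it is at most $-c$ along the trajectory.

(c) Here $\lambda_j=\lambda_1$, and (11) is negative. There is $\delta>0$ such that $B+A_1\le-c$ whenever $\nu\le\delta$ and $|\mu_i|\le\delta r$ for all $\lambda_i>\lambda_1$. By (12), the second condition holds from some time $\tau_0$ on, where $\tau_0$ is independent of $\sigma(0)$ and locally bounded in $\mu(0)$. Until then $\log\nu$ grows by at most $C\tau_0$. Hence $\nu\to0$ if $\sigma(0)$ is small.

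If $T\ge T_0$, then by (12) the normalized trajectory approaches the compact set of Lemma 8. So eventually $B+A_1\le-c$, and $\nu\to0$ for every $\sigma(0)$.

In either case $\|\mu\|\sim r$ and $\sigma^2/\bar f\sim\nu^2/\lambda_1$. By (11),
$$\dot\nu\sim-2\alpha\eta(T-T^*)\nu^3,\qquad\dot r/r\sim-2\alpha\nu^2 .$$
The first relation gives $\nu^2\sim1/(4\alpha\eta(T-T^*)t)$. The second then gives $\dot r/r\sim-1/(2\eta(T-T^*)t)$, and integration completes the proof. ■

For example, take $\eta=1/(2d)$, truncation at $q$, and log-normal noise with $\xi=\varepsilon Z$. Then
$$T^*=2d+2+\frac{2\,\Phi^{-1}(1-q)}{\varepsilon}.$$
For $d=10$, $q=1/4$ and one percent noise, $T^*\approx157$. The trajectories in (c) need time $\delta^{-(T-T^*)/d+o(1)}$ to reach distance $\delta$ from the optimum. So the conditioning of the problem enters the exponent of the running time.

## 4 Discussion

The convergence theorem of [7] extends to all independent additive or positive multiplicative noise exactly when the weight function is convex. The extension then holds well beyond quadratics. Its linear rate does not extend to all noisy quadratics for any bounded weight function. Both failures occur with an infinite population, and in both the step size shrinks faster than the distance to the optimum.

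Convexity separates selection schemes in common use. Linear weights are convex, and so are the logarithmic weights $\max(0,-\log(2u))$ behind the usual positive recombination weights. Truncation is not. By [1, Remark 2], the expected update that selects the best $k$ of $\lambda>k$ offspring with equal weights has the form (1), with $-w'(u)$ proportional to $u^{k-1}(1-u)^{\lambda-k-1}$. This weight function is convex only for $k=1$.

Several questions remain. We have not treated the case $T=T^*$, or large initial step sizes for $T^*<T<T_0$. For general non-convex weights, failure from almost every initial condition is proved only in high dimension, for bounded weights and additive noise. Finally, all results concern the flow of isotropic distributions. It would be useful to know whether covariance adaptation removes the threshold $T^*$, and how long an algorithm with a finite population follows the trajectories described here.
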